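\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tX}{\tilde X}
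\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}

\title{Learning Almost Every Single Neuron for\\ Analytic Activation Functions and Arbitrary Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which activation functions and input distributions allow a single neuron $\bx\mapsto\sigma(\bw^T\bx)$ to be learned efficiently from noiseless examples. For non-monotonic $\sigma$, known guarantees with near-linear sample size restrict both. We show that an exponentially small perturbation of the teacher makes these restrictions unnecessary. Specifically, for every real-analytic $\sigma$, every input distribution with bounded pre-activations, and all teachers outside a set of exponentially small measure, a polynomial-time algorithm outputs an accurate neuron. It uses $\tilde O(d/\varepsilon)$ samples if $\sigma$ is aperiodic and $\tilde O(d^2/\varepsilon)$ samples if $\sigma$ is periodic, and it reads polynomially many bits of each label. The running time is polynomial in the degree for polynomial activations, and in the logarithm of the frequency for periodic ones. The main idea is that integer relations among the preimages of the labels reveal the derivative of $\sigma$ at the hidden pre-activations. We also give hardness results showing that the exceptional teachers cannot be included and that smoothness cannot replace analyticity.
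\end{abstract}

\section{Introduction}

Neural networks are hard to learn in the worst case, and much of their theory looks for assumptions that remove this hardness. One can restrict the activation function, the input distribution, or the weights of the target. It is not well understood which of these restrictions are really needed.

We examine this question for one neuron with a known activation function $\sigma$. Inputs $\bx_1,\dots,\bx_n\in\RR^d$ are drawn from an unknown distribution $\cD$ and are labeled by an unknown teacher:
\[
y_i=\sigma(z_i),\qquad z_i={\bw^*}^T\bx_i .
\]
The goal is a vector $\hat\bw$ such that $\sigma(\hat\bw^T\bx)$ is close to $\sigma({\bw^*}^T\bx)$ on new inputs. If $\sigma$ is strictly monotonic, the labels determine the pre-activations $z_i$, and only a linear system remains. If $\sigma$ has $J$ monotonic pieces, each label leaves up to $J$ possibilities for $z_i$, and the learner must choose among up to $J^n$ linear systems.

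\citet{wu2022} showed that gradient descent (GD) copes with non-monotonicity in two situations:
\begin{itemize}
\item the two-dimensional marginals of $\cD$ have densities bounded below near the origin, and the increasing part of $\sigma$ dominates the decreasing part;
\item $\cD$ is the standard Gaussian, and $\sigma$ satisfies a weaker condition, such as having a dominant linear Hermite component.
\end{itemize}
Thus a weaker assumption on $\sigma$ is paid for with a stronger one on $\cD$. For GD some assumption is unavoidable, since it fails on rapidly oscillating activations even with Gaussian inputs \citep{shamir2018}. This leaves open whether the trade-off belongs to the learning problem itself. We show that for almost every teacher it does not.

Our \textbf{main contributions} are the following.
\begin{itemize}
\item We give a polynomial-time algorithm that learns almost every neuron, for every analytic activation function and every input distribution with bounded pre-activations (Theorem~\ref{thm:main}). No density, independence, symmetry or conditioning of the inputs is assumed. The output is a single neuron. For aperiodic $\sigma$ the sample size is $O(d\log(2J/\varepsilon)/\varepsilon)$, so oscillation costs only a logarithmic factor. For instance, polynomial activations of degree $k$ are learned in time polynomial in both $d$ and $k$.

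\item Behind this is a result for an arbitrary fixed data matrix (Theorem~\ref{thm:fit}). Like earlier lattice methods, our algorithm searches for integer relations among the preimages of the labels. Earlier analyses use random inputs to rule out spurious relations, which cannot be done for arbitrary inputs. We show instead that for a generic teacher \emph{every} relation, spurious or not, yields a multiple of the vector $(1/\sigma'(z_i))_i$ on each block of mutually dependent inputs. These slopes identify the correct preimages. For inputs in general position, $d+1$ samples already narrow the teacher down to $J$ candidates (Corollary~\ref{cor:dplus1}).

\item Lastly, we examine the limits of the result (Section~\ref{sec:limits}). Extending it to all teachers is NP-hard already for GELU and SiLU. Under a standard cryptographic assumption, it fails for some $C^\infty$ activations without flat pieces. Reducing the $d^2$ sample size for periodic activations to $d^{2-\Omega(1)}$ would go beyond the known algorithms for subset sum.
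\end{itemize}

These results concern the computational complexity of the noiseless problem. The algorithm is not GD, its running time is a polynomial of large degree, and it tolerates only exponentially small label noise. In this generality, inverse-polynomial noise is known to make the problem hard \citep{song2021}.

\subsection{Related work}

\paragraph*{Non-monotonic activation functions}
GELU \citep{hendrycks2016}, SiLU/Swish \citep{ramachandran2017} and the sine function \citep{sitzmann2020} are widely used non-monotonic activations. All three are analytic, so our results apply to them.

\paragraph*{Learning a single neuron}
Monotonic Lipschitz neurons are learnable under all bounded distributions \citep{kalai2009,kakade2011}, and GD for this case is analyzed by \citet{yehudai2020} and \citet{frei2020}. For general activations and Gaussian inputs, the information exponent governs online SGD \citep{benarous2021}, and the generative exponent governs statistical query and low-degree algorithms \citep{damian2024}. \citet{chen2020} learn polynomial activations of fixed degree from nearly linearly many Gaussian samples. Extensions beyond the Gaussian distribution keep structural assumptions on the inputs \citep{zweig2023,beyond2026}. Without such assumptions, one can linearize the equations $\prod_{z\in\sigma^{-1}(y_i)}(\bw^T\bx_i-z)=0$ in the manner of \citet{arora2011}, but this involves about $d^J$ unknowns.

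\paragraph*{Lattice methods}
Our use of the LLL algorithm \citep{lll1982} descends from the subset-sum algorithm of \citet{lagarias1985} and its analysis by \citet{frieze1986}. The closest results are those of \citet{andoni2017} for $\sigma(z)=|z|$ and of \citet{song2021} for the cosine. Both recover the teacher from $d+1$ Gaussian samples, and the latter paper proposes the extension to other activations as future work. From them we take the idea of encoding the choice of preimages as an integer relation. Their guarantees hold for every teacher but need random continuous inputs, as do related applications of LLL \citep{gamarnik2021,zadik2022,diakonikolas2022}. \citet{connelly2024} place the randomness in the unknown, as we do. They reconstruct random points on a line from the edge lengths of a graph, which corresponds to $\sigma(z)=|z|$ and inputs $\be_i-\be_j$. To our knowledge, the recovery of slopes from integer relations is new.

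\paragraph*{Generic weights}
Our guarantee is one of smoothed analysis \citep{spielman2004}. For ReLU networks with a nonlinear output unit, random or smoothed weights do not remove hardness \citep{daniely2020,daniely2023}. Those constructions use activations with flat pieces, which a non-constant analytic function does not have.

\section{Preliminaries}

\paragraph*{Notation}
Vectors are bold, $\be_l$ is the $l$-th standard basis vector, and $\|\cdot\|$ is the Euclidean or operator norm. Measure means Lebesgue measure, and logarithms are to base $2$. The matrix $X\in\RR^{n\times d}$ has rows $\bx_i^T$, and $\bz=X\bw^*$. The constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithmic factors.

\paragraph*{Branches}
Let $R\ge1$ be a known bound on the pre-activations. In the \emph{aperiodic case} we put $I=[-R,R]$ and $T=0$. In the \emph{periodic case}, $\sigma$ has least period $T>0$ and we put $I=[0,T]$. Suppose that $\sigma$ is continuous and that $I$ is divided into $J$ closed intervals on which $\sigma$ is strictly monotonic. Let $Y_j$ be the image of the $j$-th interval and let $g_j:Y_j\to I$ be the inverse of $\sigma$ on it. We call $g_j$ a \emph{branch} and write $\cJ(y)=\{j:y\in Y_j\}$.

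\begin{definition}\label{def:regular}
A label $y$ is \emph{$\eta$-regular} if:
\begin{enumerate}
\item[(i)] $y$ is at distance at least $\eta$ from the endpoints of every $Y_j$;
\item[(ii)] for $j\in\cJ(y)$, the functions $g_j$ and $\sigma$ extend holomorphically to the discs of radius $\eta$ around $y$ and $g_j(y)$, respectively, with modulus at most $1/\eta$;
\item[(iii)] $|g_j'(y)-g_k'(y)|\ge\eta$ for distinct $j,k\in\cJ(y)$.
\end{enumerate}
\end{definition}
Cauchy's estimate and the identity $g_j'(y)\sigma'(g_j(y))=1$ then give
\begin{equation}\label{eq:slope-size}
\eta^2\le|g_j'(y)|\le\eta^{-2},\qquad j\in\cJ(y).
\end{equation}

\paragraph*{Model of computation}
Working \emph{at precision $p$} means that the learner receives the inputs truncated to $p$ binary places, and the labels with arbitrary errors of size at most $2^{-p}$. Running time counts bit operations. Knowing $\sigma$ means having an oracle that evaluates $T$, the endpoints of $Y_j$, $g_j$ and $g_j'$ to a requested number of bits. For the explicit activations below, standard root finding implements this oracle in polynomial time at regular labels.

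We use lattice reduction in the following standard form \citep{lll1982,babai1986,hastad1989}. Appendix~\ref{app:lattice} gives the derivation.

\begin{lemma}\label{lem:lattice}
Given a rational basis of a lattice of rank $N$ and an integer $\Delta\ge1$, one can find in polynomial time linearly independent lattice vectors $\bv_1,\dots,\bv_s$ (possibly $s=0$) of length at most $2^N\Delta$ such that:
\begin{enumerate}
\item[(a)] every lattice vector of length at most $2\Delta$ lies in their span;
\item[(b)] for every rational target within distance $\Delta$ of the lattice, the polynomial-time nearest-plane algorithm returns a lattice vector within distance $2^{s/2}\Delta$ of the target.
\end{enumerate}
\end{lemma}

\section{A General Result}\label{sec:general}

Our only condition on the activation function is that most labels are regular.

\begin{assumption}\label{ass:main}
The function $\sigma$ has $J$ branches on $I$, and the following hold for some $\kappa\ge1$.
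\begin{itemize}
\item \textbf{Scale:} $\sigma$ is $2^\kappa$-Lipschitz within distance $1$ of $I$. In the periodic case, $2^{-\kappa}\le T\le2^\kappa$.
\item \textbf{Regularity:} for every $\mu\in(0,1/2]$, the set of $z\in I$ for which $\sigma(z)$ is not $\mu^\kappa$-regular has measure at most $\mu|I|$.
\end{itemize}
\end{assumption}

The essential requirement is Definition~\ref{def:regular}(iii): the value and the slope of $\sigma$ together determine the argument, up to a period. The parameter $\kappa$ is the logarithm of a condition number. The next proposition, proved in Appendix~\ref{app:regular}, shows that analyticity is enough.

\begin{proposition}\label{pro:examples}
Assumption~\ref{ass:main} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\sigma$ is any non-constant real-analytic function. Here $J$ and $\kappa$ depend only on $\sigma$ and $R$, and only on $\sigma$ in the periodic case.
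\item[(b)] $\sigma$ is a polynomial of degree $k\ge1$ with $h$-bit integer coefficients, and $R$ is an integer. Here $J\le k$ and $\kappa=\poly(k,h,\log R)$.
\item[(c)] $\sigma$ is GELU or SiLU, with $J\le2$ and $\kappa=O(R^2)$; or $\sigma(z)=|z|$, with $J=2$ and $\kappa=O(\log 2R)$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds. Let $b\ge1$ and $\varepsilon,\delta\in(0,1/2)$. For a sufficiently large absolute constant $C$, let
\[
n=\left\lceil\frac C\varepsilon\Big(d\log\frac{2J}{\varepsilon}+\log\frac1\delta+A\Big)\right\rceil,
\qquad
A=\begin{cases}0&\text{in the aperiodic case,}\\ d^2+d\log(1+R/T)&\text{in the periodic case.}\end{cases}
\]
There is a deterministic algorithm, with precision and running time polynomial in $n,b,J,\kappa$ and $\log R$, that has the following property.

For every distribution $\cD$ on $\{\bx\in\RR^d:2^{-b}\le\|\bx\|_\infty\le2^b\}$, there is a set $E\subset\RR^d$ of measure at most $2^{-b}$ such that the following holds. Let $\bw^*\notin E$ satisfy $\|\bw^*\|_\infty\le2^b$, and $|{\bw^*}^T\bx|\le R$ almost surely. Then, with probability at least $1-\delta$ over $n$ samples, the algorithm returns $\hat\bw$ with
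\[
\PP_{\bx\sim\cD}\big\{|\sigma(\hat\bw^T\bx)-\sigma({\bw^*}^T\bx)|>2^{-b}\big\}\le\varepsilon .
\]
\end{theorem}

The sample size does not depend on $b$, so one may take $b=\poly(d)$. In particular, suppose that an adversary chooses $\cD$ and a teacher, and that the teacher is then perturbed uniformly in a cube of side $2^{-m}$. The perturbed teacher lies in $E$ with probability at most $2^{md-b}$. The lower bound on $\|\bx\|_\infty$ is automatic when the neuron has a bias. Otherwise, inputs that are sufficiently close to the origin can be set aside and predicted by $\sigma(0)$.

Theorem~\ref{thm:main} is deduced in Section~\ref{sec:samples} from a statement in which the data are not random at all. Fix an integer
\begin{equation}\label{eq:B}
B\ge\max\{B_0,n,d,J,\kappa,\log R\},
\end{equation}
where $B_0$ is a sufficiently large absolute constant. Define the set of admissible preimages
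\[
Z(y)=\{g_j(y)+kT:\ j\in\cJ(y),\ k\in\ZZ,\ |k|\le K\},
\]
where $K=0$ in the aperiodic case and $K=2^{d+2}n^2(1+R/T)$ in the periodic case.

\begin{theorem}\label{thm:fit}
Suppose that Assumption~\ref{ass:main} holds. Let $X$ be any real matrix whose rows satisfy $2^{-B}\le\|\bx_i\|_\infty\le2^B$, and let
\[
\Omega_X=\{\bw\in\RR^d:\|\bw\|_\infty\le2^B,\ \|X\bw\|_\infty\le R\}.
\]
There is a set $E_X$ of measure at most $2^{-B}$ such that, for every $\bw^*\in\Omega_X\setminus E_X$, the algorithm below returns $\hat\bw$ with
\[
\dist\big(\hat\bw^T\bx_i,Z(y_i)\big)\le2^{-B},\qquad i=1,\dots,n.
\]
It works at precision $B^8$ and runs in time $\poly(B)$.
\end{theorem}

\subsection{The Algorithm}

For an integer array $\bc=(c_{ij})_{1\le i\le n,\,0\le j\le J}$, define $F_\bc(\bw)\in\RR^n$ by
\[
F_\bc(\bw)_i=Tc_{i0}+\sum_{j\in\cJ(\sigma(\bw^T\bx_i))}c_{ij}\,g_j\big(\sigma(\bw^T\bx_i)\big),
\qquad\text{and let}\qquad
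u_i(\bc)=\sum_{j\in\cJ(y_i)}c_{ij}\,g_j'(y_i).
\]
Both $F_\bc(\bw^*)$ and $u_i(\bc)$ are linear in $\bc$ and can be computed from the labels. Write $z_i=g_{j_i^*}(y_i)+k_i^*T$, with $k_i^*=0$ in the aperiodic case. The \emph{true array} $\bc^*$ has $c^*_{i0}=k_i^*$, $c^*_{ij_i^*}=1$ and zeros elsewhere. Thus $F_{\bc^*}(\bw^*)=\bz$.

\paragraph*{Intuition.}
Let $\Pi$ be the projection onto the orthogonal complement of the column space of $X$. The true array satisfies $\Pi F_\bc(\bw^*)=0$, and lattice reduction finds integer solutions of this equation. There may be many, and those found need not resemble $\bc^*$.

However, there are only countably many arrays, and the gradient of a smooth function vanishes almost everywhere on its zero set. So for almost every teacher we may differentiate each solution with respect to $\bw$. This gives
\begin{equation}\label{eq:Lambda}
\Pi\Lambda_\bc X=0,\qquad\text{where }\Lambda_\bc=\diag(\lambda_i(\bc)),\quad\lambda_i(\bc)=u_i(\bc)\sigma'(z_i).
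\end{equation}
The symmetric matrix $\Lambda_\bc$ therefore preserves the column space and commutes with $\Pi$. Since it is diagonal, $\lambda_i(\bc)=\lambda_k(\bc)$ whenever $\Pi_{ik}\ne0$. Hence, on each diagonal block of $\Pi$, the known vector $(u_i(\bc))_i$ is a multiple of the unknown vector $(1/\sigma'(z_i))_i$. If the multiple is nonzero, one guessed branch determines all the others in the block. Different blocks can be fitted separately.

\medskip
For real inputs, the rank of $X$ and the zero pattern of $\Pi$ cannot be read from finitely many bits. The algorithm therefore uses the scales
\[
H=2^{3B^2},\qquad\eta=2^{-2B^3},\qquad\omega=2^{-B^5},\qquad G=2^{B^6},\qquad p=B^8,
\]
which we have not tried to optimize. Let $\tX$ be $X$ truncated to $p$ binary places. Quantities that involve the labels or $T$ are replaced by their rational approximations.

\begin{enumerate}
\item \textbf{Column space.} Choose columns of $\tX$ one at a time, always taking the one farthest from the span of those already chosen \citep{businger1965}. Let $\rho_1\ge\dots\ge\rho_d$ be these distances, and let $\rho_{d+1}=0$. Let $r$ be the first index with $\rho_{r+1}\le\rho_r/G$. Let $V$ be the span of the first $r$ chosen columns, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Let $\rho$ be the largest power of $2$ not exceeding $\rho_r$, and put $\xi=\rho/G$.

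\item \textbf{Relations.} Apply Lemma~\ref{lem:lattice} with $\Delta=2^{4B}$ to the lattice $\{(\bc,\xi^{-1}\Pi F_\bc(\bw^*))\}$, which has rank $N=n(J+1)$. Let $\bc^1,\dots,\bc^s$ be the arrays obtained.

\item \textbf{Blocks.} Join distinct indices $i,k$ when $|\Pi_{ik}|\ge\omega^4$. Call the connected components \emph{blocks}.

\item \textbf{Candidates.} In each block $S$, fix an index $o$ and choose $\bc\in\{\bc^1,\dots,\bc^s\}$ maximizing $|u_o(\bc)|$. For each $j\in\cJ(y_o)$, form a \emph{candidate} $\ba\in\RR^n$ supported on $S$ as follows. For $i\in S$, put $a_i=g_k(y_i)$, where $k\in\cJ(y_i)$ makes $g_k'(y_i)$ closest to $g_j'(y_o)\,u_i(\bc)/u_o(\bc)$.

\item \textbf{Selection.} In the aperiodic case, let $\hat\bz^S$ be the candidate minimizing $\|\Pi\ba\|$. In the periodic case, run the nearest-plane algorithm for each candidate, with the lattice $\{(\bk,\omega^{-1}T\Pi\bk):\bk\in\ZZ^n\}$ and the target $(0,-\omega^{-1}\Pi\ba)$. Keep the pair $(\ba,\bk)$ with the smallest distance to its target, and let $\hat\bz^S=\ba+T\bk$.

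\item \textbf{Output.} Let $\hat\bz=\sum_S\hat\bz^S$. Return the solution $\hat\bw$ of $\tX\hat\bw=\hat\bz-\Pi\hat\bz$ that is supported on the first $r$ chosen columns.
\end{enumerate}
Each step operates on rational data of size $\poly(B)$, so the running time is $\poly(B)$.

\section{Analysis for Arbitrary Inputs}\label{sec:analysis}

This section proves Theorem~\ref{thm:fit}. When the labels are $\eta$-regular, the algorithm finds the sets $\cJ(y_i)$ exactly. By Cauchy's estimate, it finds $g_j(y_i)$ and $g_j'(y_i)$ with error $2^{-p+O(B^3)}$. In the estimates below, these errors and the entries of $X-\tX$ are multiplied by at most $2^{O(B^7)}$. We call the resulting errors, of size $2^{-B^8+O(B^7)}$, \emph{negligible}.

We first record what Step 1 provides.

\begin{lemma}\label{lem:gap}
We have $2^{-2B^7}\le\xi\le2^{2B}/G$. Moreover:
\begin{enumerate}
\item[(a)] $\|\Pi X\bw\|\le2^{2B}\xi$ for every $\bw\in\Omega_X$;
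\item[(b)] every $\bv\in V$ equals $\tX\ba$ for a vector $\ba$ that is supported on the first $r$ chosen columns and satisfies $\|\ba\|_1\le2^d\|\bv\|/\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bounds on $\xi$ follow from $2^{-B-1}\le\rho_1\le2^{2B}$ and $\rho_1G^{-(d-1)}\le\rho_r\le\rho_1$. Every column of $\tX$ is within $\rho_{r+1}\le2\xi$ of $V$, so every column of $X$ is within $3\xi$ of $V$. Since $\|\bw\|_1\le d2^B$, this gives (a).

Let $\bq_1,\dots,\bq_r$ be the orthonormal Gram--Schmidt vectors of the chosen columns. The $k$-th chosen column is $\rho_k\bq_k+\sum_{l<k}\beta_{lk}\bq_l$, and the greedy choice gives $|\beta_{lk}|\le\rho_l$. Write $\bq_k=\tX\ba_k$ using the chosen columns. Then $\rho_k\|\ba_k\|_1\le1+\sum_{l<k}\rho_l\|\ba_l\|_1$, so $\|\ba_k\|_1\le2^{k-1}/\rho_k$. Summing over $k$ gives (b).
\end{proof}

\subsection{Small Values Force Small Gradients}

We need a quantitative form of the differentiation in \eqref{eq:Lambda}. It must bound the gradient \emph{linearly} in the value, because $\xi$ is smaller than $\rho$ only by the factor $G$, while $\rho$ may be as small as about $G^{-d}$. The following Cartan-type estimate has this property.

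\begin{lemma}\label{lem:cartan}
Let $\phi$ be holomorphic with $|\phi|\le M$ on the unit disc. Let $L\ge2$ be an integer and let $\theta\in(0,1)$. For all $t\in[-1/4,1/4]$ outside a set of measure at most $2\theta$,
\[
|\phi'(t)|\le\frac{L^2}{\theta}\big(|\phi(t)|+2M2^{-L}\big).
\]
\end{lemma}
\begin{proof}
Let $Q$ be the Taylor polynomial of $\phi$ of degree at most $L$. Then $|\phi-Q|\le M2^{-L}$ for $|t|\le1/2$, and hence $|\phi'-Q'|\le4M2^{-L}$ for $|t|\le1/4$. If $Q\equiv0$, we are done. Otherwise, discard the points within $\theta/L$ of a root of $Q$. At the remaining points, $|Q'/Q|\le\sum_{\text{roots }\zeta}|t-\zeta|^{-1}\le L^2/\theta$. The three bounds together give the claim, since $L^2/\theta\ge4$.
\end{proof}

Call $\bw\in\Omega_X$ \emph{generic} if all its labels $\sigma(\bw^T\bx_i)$ are $\eta$-regular and
\begin{equation}\label{eq:generic}
\|\partial_{w_l}\Pi F_\bc(\bw)\|\le2^{9B^4}\big(\|\Pi F_\bc(\bw)\|+\xi\big)
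\end{equation}
for every $l\le d$ and every integer array with $\|\bc\|\le H$. Let $E_X$ be the set of non-generic points of $\Omega_X$. Note that $\Pi$ and $\xi$ depend only on $X$.

\begin{proposition}\label{pro:generic}
The set $E_X$ has measure at most $2^{-B}$.
\end{proposition}
\begin{proof}
Apply Assumption~\ref{ass:main} with $\mu=2^{-2B^2}$, for which $\mu^\kappa\ge\eta$. The points $z\in[-R,R]$ whose label is not $\eta$-regular have measure at most $(2R+2T)\mu\le2^{B+2}\mu$. For each $i$, integrate first along a coordinate $l$ with $|x_{il}|\ge2^{-B}$. This shows that the teachers with an irregular label have measure at most
\[
n\cdot(2^{B+1})^{d-1}\cdot2^B\cdot2^{B+2}\mu\le2^{-B-1}.
\]

Next fix $\bc$, a direction $l\le d$ and a coordinate $k\le n$. Put $\tau=2^{-B-2}\eta^3$. Cut each segment of the cube $[-2^B,2^B]^d$ in direction $\be_l$ into intervals of length $\tau/4$. Consider an interval containing a point $\bw^\circ\in\Omega_X$ whose labels are all $\eta$-regular.

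For complex $|t|\le1$, replacing $\bw^\circ$ by $\bw^\circ+t\tau\be_l$ moves each pre-activation by at most $\eta^3/4$. On this range $|\sigma'|\le2\eta^{-2}$, so each label moves by at most $\eta/2$. In particular, the sets $\cJ(\cdot)$ do not change for real $t$. Therefore
\[
\phi(t)=\big(\Pi F_\bc(\bw^\circ+t\tau\be_l)\big)_k
\]
extends holomorphically to the unit disc, with modulus at most $M=2^{O(B^3)}$. Apply Lemma~\ref{lem:cartan} with $L=B^8$ and $\theta=2^{-8B^4}$. Outside a fraction $8\theta$ of the interval,
\begin{equation}\label{eq:coordinate}
\big|\partial_{w_l}(\Pi F_\bc)_k\big|\le\frac{L^2}{\theta\tau}\big(|(\Pi F_\bc)_k|+2M2^{-L}\big)
\le2^{9B^4}\big(|(\Pi F_\bc)_k|+\xi/n\big).
\end{equation}

There are at most $(2H+1)^N\le2^{7B^4}$ arrays and $B^2$ pairs $(l,k)$, and the cube has volume at most $2^{2B^2}$. By Fubini's theorem, the teachers with regular labels that violate some instance of \eqref{eq:coordinate} have measure at most $2^{7B^4}B^2\,2^{2B^2}\,8\theta\le2^{-B-1}$. The inequalities \eqref{eq:coordinate} for $k=1,\dots,n$ imply \eqref{eq:generic}.
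\end{proof}

\subsection{Relations Reveal the Slopes}

From now on $\bw^*$ is generic.

\begin{lemma}\label{lem:relations}
Each $\bc\in\{\bc^1,\dots,\bc^s\}$ satisfies $\|\bc\|\le H$ and $\|\Pi F_\bc(\bw^*)\|\le2H\xi$. For every index $o$, at least one of these arrays satisfies $|u_o(\bc)|\ge2^{-7B^4}$.
\end{lemma}
\begin{proof}
The first claim holds because $2^N\Delta\le H$ and the rounding errors are negligible.

We have $|k_i^*|\le1+R/T$ in the periodic case, so $\|\bc^*\|\le2^{3B}$. Lemma~\ref{lem:gap}(a) gives $\|\Pi F_{\bc^*}(\bw^*)\|\le2^{2B}\xi$. The lattice vector of $\bc^*$ thus has length at most $\Delta$, and Lemma~\ref{lem:lattice}(a) shows that $\bc^*$ is a linear combination of $\bc^1,\dots,\bc^s$.

These are linearly independent integer vectors. Cramer's rule, applied to a nonzero $s\times s$ minor, and Hadamard's inequality bound the coefficients of the combination by $H^N$. Finally, $|u_o(\bc^*)|=|g'_{j_o^*}(y_o)|\ge\eta^2$ by \eqref{eq:slope-size}. By linearity, some array has $|u_o(\bc)|\ge\eta^2/(NH^N)\ge2^{-7B^4}$.
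\end{proof}

\begin{proposition}\label{pro:slopes}
In every block $S$, the candidate formed from $j=j_o^*$ uses the true branch $j_i^*$ at every $i\in S$.
\end{proposition}
\begin{proof}
Let $\bc$ be the array chosen in Step 4, and write $\Lambda=\Lambda_\bc$ and $\lambda_i=\lambda_i(\bc)$, as defined in \eqref{eq:Lambda}. By the chain rule, $\partial_{w_l}\Pi F_\bc(\bw^*)=\Pi\Lambda X\be_l$. Since $\|\Lambda\|\le2^{O(B^3)}$, replacing $X$ by $\tX$ causes a negligible error. So \eqref{eq:generic} and Lemma~\ref{lem:relations} give
\[
\|\Pi\Lambda\tX\be_l\|\le2^{10B^4}\xi,\qquad l=1,\dots,d.
\]
Let $\Pi_V$ be the orthogonal projection onto $V$. Lemma~\ref{lem:gap}(b) now yields
\[
\|\Pi\Lambda\Pi_V\|\le2^d\rho^{-1}\cdot2^{10B^4}\xi\le2^{11B^4}/G .
\]
The scale $\rho$ has cancelled, which is why no condition number of $X$ appears.

We have $\Pi\Lambda-\Lambda\Pi=\Pi\Lambda\Pi_V-(\Pi\Lambda\Pi_V)^T$, and the $(i,k)$ entry of this matrix is $\Pi_{ik}(\lambda_k-\lambda_i)$. Hence $|\lambda_i-\lambda_k|\le2\omega^{-4}2^{11B^4}/G$ whenever $i$ and $k$ are joined. Summing along a path gives
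\[
|\lambda_i-\lambda_o|\le G^{-1/2},\qquad i\in S.
\]

Put $\nu_i=g'_{j_i^*}(y_i)=1/\sigma'(z_i)$, so that $u_i(\bc)=\lambda_i\nu_i$. By the choice of $\bc$, Lemma~\ref{lem:relations} and \eqref{eq:slope-size}, we have $|\lambda_o|\ge2^{-8B^4}$. Therefore
\[
\Big|\nu_o\frac{u_i(\bc)}{u_o(\bc)}-\nu_i\Big|
=|\nu_i|\,\frac{|\lambda_i-\lambda_o|}{|\lambda_o|}
\le\eta^{-2}\,2^{8B^4}G^{-1/2}\le\frac\eta4 .
\]
The numbers $g_k'(y_i)$, $k\in\cJ(y_i)$, are $\eta$-separated and the rounding errors are negligible. So Step 4 selects $k=j_i^*$.
\end{proof}

\subsection{Assembling the Blocks}

Step 5 need not select the true candidate, but the true candidate guarantees that a good one exists.

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
Let $\bz^S$ equal $\bz$ on the block $S$ and zero elsewhere. The entries of $\Pi$ between different blocks are smaller than $\omega^4$. By Lemma~\ref{lem:gap},
\begin{equation}\label{eq:block}
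\|\Pi\bz^S\|^2=\langle\bz^S,\Pi\bz\rangle-\langle\bz^S,\Pi(\bz-\bz^S)\rangle
\le\sqrt n\,R\,2^{2B}\xi+n^2R^2\omega^4\le\omega^2/4 .
\end{equation}

\emph{Aperiodic case.} By Proposition~\ref{pro:slopes}, $\bz^S$ is a candidate up to a negligible error. Thus $\|\Pi\hat\bz^S\|\le\omega$.

\emph{Periodic case.} By Proposition~\ref{pro:slopes}, one candidate satisfies $\ba+T\bk=\bz^S$ up to a negligible error, where $\bk\in\ZZ^n$ has entries of modulus at most $1+R/T$. By \eqref{eq:block}, the target of this candidate is within
\[
\Delta'=\big\lceil\sqrt n(1+R/T)\big\rceil+1\le2^{3B}
\]
of the lattice in Step 5. Apply Lemma~\ref{lem:lattice} to this lattice with $\Delta'$, and let $s'$ be the number of vectors obtained. Their first components are linearly independent integer vectors $\bk$ with
\begin{equation}\label{eq:near-V}
\|\bk\|\le2^{4B},\qquad\|\Pi\bk\|\le2^{6B}\omega .
\end{equation}

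We claim that $s'\le d$. Otherwise, let $U$ be a matrix whose columns are $d+1$ of these vectors. Then $\det(U^TU)$ is a positive integer. Since $\dim V\le d$, some unit vector $\bu$ has $U\bu\in V^\perp$, so $\|U\bu\|=\|\Pi U\bu\|\le2^{7B}\omega$. All singular values of $U$ are at most $2^{5B}$. Their product is therefore at most $2^{5Bd+7B}\omega<1$, a contradiction.

By Lemma~\ref{lem:lattice}(b), the pair kept in Step 5 has distance at most $2^{d/2}\Delta'$ to its target. Hence its integer vector satisfies $\|\bk\|\le2^{d/2}\Delta'\le K/n$, and $\|\Pi\hat\bz^S\|\le2^{4B}\omega$.

\emph{Conclusion.} In both cases there are at most $n$ blocks. So $\hat z_i\in Z(y_i)$ up to a negligible error, and $\|\Pi\hat\bz\|\le n2^{4B}\omega$. Lemma~\ref{lem:gap}(b) gives $\|\hat\bw\|_1\le2^{O(B^7)}$, so $(X-\tX)\hat\bw$ is negligible. It follows that $\|X\hat\bw-\hat\bz\|\le2^{-B-1}$. Together with Proposition~\ref{pro:generic}, this proves the theorem.
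\end{proof}

\section{Learning with Finite Samples}\label{sec:samples}

We now pass from fitting the sample to prediction. The vector $\hat\bw$ may have a large norm, so we count sign patterns rather than use a covering argument.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B$ be the least integer that satisfies \eqref{eq:B} and $B\ge b+\kappa+\log(2/\delta)$. Define
\[
E=\{\bw:\ \PP_X\{\bw\in E_X\}>\delta/2\}.
\]
By Fubini's theorem and Markov's inequality, $E$ has measure at most $2^{1-B}/\delta\le2^{-b}$. Fix a teacher $\bw^*\notin E$ as in the statement, and consider the sets
\[
W_\bw=\big\{\bx:\ \dist\big(\bw^T\bx,Z(\sigma({\bw^*}^T\bx))\big)>2^{-B}\big\},\qquad\bw\in\RR^d .
\]
By Theorem~\ref{thm:fit}, with probability at least $1-\delta/2$ no sample lies in $W_{\hat\bw}$. Outside $W_{\hat\bw}$, the prediction error is at most $2^{\kappa-B}\le2^{-b}$.

Each set $Z(y)$ has at most $J'=J(2K+1)$ elements. On $2n$ given inputs, membership in $W_\bw$ is thus determined by the signs of at most $4J'n$ affine functions of $\bw$. These have at most $(C_1J'n/d)^d$ sign patterns, for an absolute constant $C_1$. By the $\varepsilon$-net bound \citep{blumer1989}, the probability that the sample misses some $W_\bw$ of $\cD$-measure greater than $\varepsilon$ is at most
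\[
2\,(C_1J'n/d)^d\,2^{-\varepsilon n/2}.
\]
In the aperiodic case $J'=J$. In the periodic case $\log J'=O(d+\log(nJ)+\log(1+R/T))$. In either case the stated value of $n$ makes this probability at most $\delta/2$.
\end{proof}

\begin{remark}
If the bounds on $\bx$ and ${\bw^*}^T\bx$ fail with probability $\beta$, the same proof applies with failure probability $\delta+n\beta$. This covers Gaussian inputs for periodic analytic activations and for those in Proposition~\ref{pro:examples}(b) and (c).
\end{remark}

\begin{remark}
If the inputs lie in a fixed set of size $2^m$, such as $\{\pm1\}^d$, increase $B$ by $nm$ and take $E=\bigcup_XE_X$. One exceptional set then serves all distributions on that set, including those chosen with knowledge of the teacher.
\end{remark}

With only $d$ samples there can be $J^d$ consistent teachers. For inputs in general position, one more sample reduces this number to $J$, efficiently.

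\begin{corollary}\label{cor:dplus1}
In Theorem~\ref{thm:fit}, let $n=d+1$ and suppose that all $d\times d$ minors of $X$ have modulus at least $2^{-B}$. Let $\bq$ be a unit vector with $\bq^TX=0$. In the periodic case, suppose also that $|\bq^T\bk|\ge2^{-B^3}$ for all nonzero $\bk\in\ZZ^n$ with $\|\bk\|\le2^{4B}$. Then, for every $\bw^*\in\Omega_X\setminus E_X$, one can compute in time $\poly(B)$ at most $J$ vectors, one of which is within $2^{-B}$ of $\bw^*$.
\end{corollary}
\begin{proof}
The singular values of $X$ and the numbers $|q_i|$ are at least $2^{-O(B^2)}$. Hence $r=d$, the matrix $\Pi$ equals $\bq\bq^T$ up to a negligible error, and there is only one block. By Proposition~\ref{pro:slopes}, one candidate equals $\bz$ modulo $T$.

In the periodic case, no nonzero integer vector satisfies \eqref{eq:near-V}, so $s'=0$. By Lemma~\ref{lem:lattice}, the lattice vector within $\Delta'$ of the target is then unique, and the nearest-plane algorithm finds it. This recovers $\bz$. It remains to perform Step 6 for every candidate.
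\end{proof}

For Gaussian inputs, $\bq$ is uniform on the sphere, and union bounds show that the conditions on the minors and on $\bq$ hold with probability $1-2^{-\Omega(B)}$.

\paragraph*{Relationship with existing negative results}
The activation $\sigma(z)=\sin(dz)$ defeats gradient methods under Gaussian inputs \citep{shamir2018}, and it is the recurring negative example in \citet{wu2022}. Theorem~\ref{thm:main} learns it under arbitrary inputs, even if the frequency $d$ is replaced by $2^{\poly(d)}$. There is no conflict with statistical query lower bounds, because our algorithm inspects individual labels. Accurate labels are necessary: \citet{song2021} show that a cosine neuron of frequency at least $2\sqrt d$ is hard to learn with inverse-polynomial adversarial noise, assuming the quantum hardness of worst-case lattice problems. Such noise can absorb a tiny perturbation of the teacher.

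\section{Optimality}\label{sec:limits}

The dependence $d/\varepsilon$ in the aperiodic case is needed even for $\sigma(z)=z$, as one sees from distributions supported on $\be_1,\dots,\be_d$. The results below address the other features of Theorem~\ref{thm:main}. Their proofs are in Appendix~\ref{app:hard}. The first shows that the exceptional set cannot be removed, even for the mildly non-monotonic activations used in practice.

\begin{proposition}\label{pro:np}
Let $\sigma$ be GELU or SiLU. Unless $\mathrm{RP}=\mathrm{NP}$, there are constants $R$ and $b$ for which no algorithm running in time $\poly(d,1/\varepsilon)$ achieves the conclusion of Theorem~\ref{thm:main} with $E=\emptyset$ and $\delta=1/3$.
\end{proposition}

In the next two results, the learner may output any efficiently computable predictor. We use the following assumption on local pseudorandom generators \citep{daniely2021,daniely2023}.

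\begin{assumption}\label{ass:prg}
For every $a>1$ there are $\ell$ and a predicate $Q:\{0,1\}^\ell\to\{0,1\}$ with the following property. Draw $\bs\in\{0,1\}^d$ and $d^a$ ordered tuples $(i_1,\dots,i_\ell)$ of distinct indices, uniformly and independently. Given the tuples, no polynomial-time algorithm distinguishes the bits $Q(s_{i_1},\dots,s_{i_\ell})$ from uniform bits with advantage greater than $1/3$.
\end{assumption}

\begin{proposition}\label{pro:prg}
Suppose that Assumption~\ref{ass:prg} holds. Let $\varepsilon=\delta=0.01$, and let $a$ be any positive integer.
\begin{enumerate}
\item[(a)] For some polynomial $\sigma$ and constant $R$, no polynomial-time learner with $d^a$ samples achieves the conclusion of Theorem~\ref{thm:main} with $E=\emptyset$.
\item[(b)] For some $C^\infty$ function $\sigma$ with finitely many strictly monotonic pieces and some constant $R$, no polynomial-time learner with $d^a$ samples achieves the conclusion of Theorem~\ref{thm:main}, even with its exceptional set.
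\end{enumerate}
\end{proposition}

Part (a) shows that a tiny perturbation of the teacher can lower the sample size of efficient learning from an arbitrarily large power of $d$ to $O(d)$. In part (b), different branches have identical slopes on an interval, which is what Definition~\ref{def:regular}(iii) excludes.

\begin{proposition}\label{pro:subset}
Let $\sigma(z)=\sin(2\pi z)$, $R=2d$, $\varepsilon=\delta=0.1$ and $\gamma\in(0,1)$. Suppose that a polynomial-time learner achieves the conclusion of Theorem~\ref{thm:main} with $d^{2-\gamma}$ samples. Then there is an explicit modulus $M$ with $O(d^{2-\gamma}\log d)$ bits for which $(\ba,\ba^T\bs\bmod M)$ can be distinguished from uniform in polynomial time with advantage $1/2$. Here $\ba\in\ZZ_M^d$ and $\bs\in\{0,1\}^d$ are uniform.
\end{proposition}

The Lagarias--Odlyzko algorithm needs numbers with on the order of $d^2$ bits \citep{frieze1986}, and we know of no polynomial-time method for $d^{2-\Omega(1)}$ bits. This is evidence that the additional factor $d$ for periodic activations is inherent.

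\section{Conclusion}

We have shown that almost every noiseless single neuron with an analytic activation function can be learned in polynomial time, under any input distribution with bounded pre-activations. Monotonicity, a dominant linear component and well-spread inputs are not needed for this. What the algorithm needs is that the value and the slope of the activation determine its argument up to a period. Our method requires a known activation and very accurate labels. It remains open whether unknown analytic activations can be handled, and whether a fixed activation with a random teacher admits a comparable distribution-free guarantee under constant noise.

\appendix

\section{Proof of Lemma~\ref{lem:lattice}}\label{app:lattice}

The LLL algorithm computes a basis $\bv_1,\dots,\bv_N$ whose Gram--Schmidt vectors $\bv_k^*$ satisfy
\[
\|\bv_k^*\|^2\le2^{l-k}\|\bv_l^*\|^2,\qquad\|\bv_k\|^2\le2^{l-1}\|\bv_l^*\|^2\qquad(k\le l).
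\]
Let $s$ be the last index with $\|\bv_s^*\|\le2\Delta$, or $s=0$ if there is none. The second inequality gives the length bound. A lattice vector whose last nonzero coefficient has index $l$ has length at least $\|\bv_l^*\|$. This proves (a).

For (b), let $\bv$ be a lattice vector within $\Delta$ of the target. The nearest-plane algorithm chooses the coefficients from last to first, making the component of the error along each $\bv_k^*$ at most $\|\bv_k^*\|/2$. Since $\|\bv_k^*\|>2\Delta$ for $k>s$, it chooses the coefficients of $\bv$ at these indices. The part of its error orthogonal to $\bv_1,\dots,\bv_s$ thus has length at most $\Delta$. The squared error is at most $\Delta^2+\sum_{k\le s}2^{s-k}\Delta^2=2^s\Delta^2$. \qed

\section{Proof of Proposition~\ref{pro:examples}}\label{app:regular}

The scale condition is immediate in all cases, so we verify regularity. We use the following quantitative inverse function theorem, a consequence of Rouch\'e's theorem. Suppose that $|\sigma'(z)|\ge\alpha$, and that $\sigma$ is holomorphic with $|\sigma''|\le M$ on the unit disc around $z$, where $\alpha\le1\le M$. Then $\sigma$ has a holomorphic inverse on the disc of radius $\alpha^2/(4M)$ around $\sigma(z)$, with values within $\alpha/(2M)$ of $z$.

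\paragraph*{Part (a).}
The finitely many zeros of $\sigma'$ in $I$ cut $I$ into monotonic pieces. Each $g_j$ is analytic in the interior of $Y_j$ and has a convergent Puiseux expansion at each endpoint.

Suppose that $g_j'=g_k'$ on an open interval, with $j\ne k$. Then $g_j-g_k$ is a constant $t\ne0$ there. So $\sigma(z+t)=\sigma(z)$ on an interval, and by analyticity on all of $\RR$. This is impossible in the aperiodic case. It is also impossible in the periodic case, because $|t|<T$.

Hence each $g_j'-g_k'$ has finitely many zeros in the interior of $Y_j\cap Y_k$. Let $\Sigma$ be the finite set of all these zeros and all endpoints of the $Y_j$. The Taylor and Puiseux expansions at the points of $\Sigma$ bound $|g_j'(y)-g_k'(y)|$ from below by a constant times a power of $\dist(y,\Sigma)$. They also extend $g_j$, with bounded modulus, to a disc around $y$ of radius proportional to $\dist(y,\Sigma)$. The function $\sigma$ extends to a fixed complex neighborhood of $I$.

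Thus there are $c,q>0$ such that every $y\in\sigma(I)\setminus\Sigma$ is $c\dist(y,\Sigma)^q$-regular. Since the zeros of $\sigma'$ have finite order, we may also arrange that $\{z\in I:\dist(\sigma(z),\Sigma)\le u\}$ has measure at most $u^{1/q}/c$ for $u\le1$. These two facts give regularity for a sufficiently large $\kappa$.

\paragraph*{Part (b).}
Here $\poly$ denotes a polynomial in $k,h,\log R$. Let $a$ be the leading coefficient of $\sigma$, and let $\zeta_1,\dots,\zeta_k$ be the complex roots of $\sigma-y$. Define
\[
P(y)=a^{k^3}\,(y-\sigma(R))\,(y-\sigma(-R))\prod_i\sigma'(\zeta_i)\prod_{i\ne j}\big(\sigma'(\zeta_i)-\sigma'(\zeta_j)\big).
\]
The two products form a symmetric integer polynomial in the roots, of degree at most $k^3$. So $P\in\ZZ[y]$ and $\deg P\le k^3+2$. As $y\to\infty$, the roots are asymptotic to the distinct $k$-th roots of $y/a$, and $\sigma'(\zeta_i)\sim ky/\zeta_i$. Hence $P\not\equiv0$.

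The composition $P\circ\sigma$ is therefore a nonzero integer polynomial of degree $m\le k(k^3+2)$. Discard the points within $\mu/m$ of its roots, which have measure at most $2\mu\le\mu|I|$. At every other $z\in I$ we have $|P(\sigma(z))|\ge(\mu/m)^m$. For $y=\sigma(z)$, all the roots $\zeta_i$ and all the factors of $P(y)$ have modulus at most $2^{\poly}$. So each factor has modulus at least $\mu^{\poly}$.

This gives condition (iii) of Definition~\ref{def:regular}, and separates $y$ from $\sigma(\pm R)$. By the inverse function theorem, all $k$ roots continue holomorphically to a disc of radius $\mu^{\poly}$ around $y$, which gives (ii). They remain distinct on this disc, since two holomorphic inverses that agree at one point agree everywhere. So the disc contains no critical value of $\sigma$, which gives (i).

\paragraph*{Part (c).}
For SiLU, $\sigma'(z)=e^z(1+z+e^z)/(1+e^z)^2$. For GELU, $\sigma'=\Phi+z\varphi$ and $\sigma''=(2-z^2)\varphi$, where $\Phi$ and $\varphi$ are the Gaussian distribution function and density. In both cases $\sigma'$ has a single zero $z_0$, which is simple, and
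\[
e^{-O(R^2)}|z-z_0|\le|\sigma'(z)|\le2\qquad\text{for }z\in I.
\]
Both functions are holomorphic with modulus $O(R)$ within distance $2$ of $I$.

Let $\Sigma=\{\sigma(z_0),\sigma(R),\sigma(-R)\}$. The set of $z\in I$ with $\dist(\sigma(z),\Sigma)\le u$ has measure at most $e^{O(R^2)}\sqrt u$. For any other $z$, every preimage of $\sigma(z)$ in $I$ is at distance at least $u/2$ from $z_0$, so its slope has modulus at least $e^{-O(R^2)}u$. The inverse function theorem gives (ii). The two branches have slopes of opposite signs, so $|g_1'-g_2'|\ge1$. Taking $u=\mu^2e^{-CR^2}$ for a large constant $C$ gives $\kappa=O(R^2)$.

For $\sigma(z)=|z|$, the branches are $\pm y$ and the claim is immediate. \qed

\section{Proofs for Section~\ref{sec:limits}}\label{app:hard}

In each reduction, the learner is stopped if it exceeds its time bound, and the real numbers involved are generated to the precision that it requires.

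\subsection{Proof of Proposition~\ref{pro:np}}

We follow the consistency argument of \citet{pitt1988} and reduce from one-in-three satisfiability without negations, which is NP-complete \citep{schaefer1978}. Fix a rational $y\in(\min\sigma,0)$. It has exactly two preimages $t_0,t_1$, both negative. Every positive label has exactly one preimage.

For each variable $i$, create the example $(\be_i,y)$. For each clause $\{i,j,k\}$, create the input $-(\be_i+\be_j+\be_k)/3$ with the positive label $\sigma(-(t_1+2t_0)/3)$. If $\bs$ is a satisfying assignment, the teacher $w_i^*=t_{s_i}$ fits all the examples, with a constant $R$.

Conversely, suppose that $\hat\bw$ fits all the examples to within $2^{-b}$, where $b$ is a large constant. The two labels differ from the limits $0$ and $\infty$ of $\sigma$. So each pre-activation of $\hat\bw$ is within $|t_1-t_0|/10$ of an exact preimage. In particular, each $\hat w_i$ is this close to $t_{s_i}$ for some $s_i\in\{0,1\}$. If a clause contains $m$ ones of $\bs$, then $|m-1|\,|t_1-t_0|/3\le|t_1-t_0|/5$, so $m=1$.

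Run the learner on the uniform distribution over the examples, with $\varepsilon$ smaller than the mass of one example. On a satisfiable instance, this produces a satisfying assignment with probability at least $2/3$, and the assignment can be checked. \qed

\subsection{Proof of Proposition~\ref{pro:prg}}

We adapt the reductions of \citet{daniely2021} and \citet{daniely2023}. Take $\ell$ and $Q$ from Assumption~\ref{ass:prg} with exponent $a+1$. Encode a tuple as $\bx=\sum_{j=1}^\ell2^{j-1}\be_{i_j}$. Then $\bs^T\bx$ is the integer with binary digits $s_{i_1},\dots,s_{i_\ell}$. For $0\le m<2^\ell$, let $q(m)$ be the value of $Q$ on the digits of $m$. Take $R=2^\ell$ and $b=(\ell+1)d+10$.

For (a), let $\sigma$ be the polynomial that interpolates $q$, and let $\bu=0$. For (b), choose a smooth $\sigma$ with finitely many strictly monotonic pieces such that
\[
\sigma(z)=q(m)+z-m\qquad\text{for }|z-m|\le1/4,\quad0\le m<2^\ell,
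\]
and draw $\bu$ uniformly from $[0,2^{-\ell-2}]^d$. In both cases, label each of the $d^{a+1}$ inputs by its challenge bit plus $\bu^T\bx$. Run the learner on $d^a$ uniform draws from these examples. Accept if its prediction on one further draw is within $1/4$ of the label.

If the bits are pseudorandom, the labels are those of the teacher $\bs+\bu$. In (b), this teacher is independent of the inputs and has density at most $2^{(\ell+1)d}$, so it lies in $E$ with probability at most $2^{-10}$. In both cases we accept with probability at least $0.97$.

If the bits are uniform, then with probability at least $1-1/d$ the last example was not seen in training, and its bit is independent of the prediction. We accept with probability at most $1/2+1/d$. The advantage exceeds $1/3$ for large $d$, which contradicts Assumption~\ref{ass:prg}. \qed

\subsection{Proof of Proposition~\ref{pro:subset}}

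Let $m=100\lceil d^{2-\gamma}\rceil$, let $p_1,\dots,p_m$ be the first $m$ primes above $100$, and let $M=\prod_tp_t$. Then $\log M=O(m\log m)$. Given a challenge $(\ba,v)\in\ZZ_M^d\times\ZZ_M$, draw $\bu$ uniformly from $[0,1]^d$ and define
\[
\bx_t=\frac{\ba\bmod p_t}{p_t},\qquad y_t=\sin\big(2\pi(v/p_t+\bu^T\bx_t)\big),\qquad t=1,\dots,m,
\]
with residues taken in $\{1,\dots,p_t\}$. Take $b=10+\lceil\log p_m\rceil$. Run the learner on uniform draws from these examples. Accept if its prediction on one further draw is within $0.01$ of the label.

If $v=\ba^T\bs\bmod M$, the labels are those of the teacher $\bs+\bu$. This teacher is uniform on $[0,2]^d$ and independent of the inputs. So we accept with probability at least $0.8-2^{-10}$.

If $v$ is uniform, its residues modulo the $p_t$ are independent and uniform. With probability at least $0.99$, the last index $t$ was not seen in training. The phases whose sine is within $0.01$ of a given prediction form at most two arcs, which cover a fraction at most $\arccos(0.98)/\pi<0.07$ of the circle. So we accept with probability at most $0.01+0.07+2/100=0.1$. The advantage exceeds $1/2$. \qed

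\end{document}
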